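\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Tight Bounds on Computable Diversity for Monotone Submodular Problems with Uniform or Small-Cost Knapsack Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy-based diversity optimisation asks for $\mu$ solutions that all meet a quality threshold and together have maximum entropy. We determine how well this problem can be approximated without relaxing the threshold. The objective is monotone with submodularity ratio $\alpha$, and the constraint is uniform, or is a knapsack constraint whose costs are sufficiently small relative to the budget. If the threshold is a fraction $\rho<1-e^{-\alpha}$ of the optimal value, then the best polynomial-time approximation ratio is, up to an arbitrarily small error,
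\[
r_\alpha(\rho)=\frac1\alpha\ln\Bigl(e^{\alpha}-\frac{\rho}{1-\rho}\Bigr).
\]
This ratio is attained in expectation for every $\mu$. Exceeding it takes exponentially many value queries, for every fixed $\mu\ge2$ in the knapsack case and for every sufficiently large fixed $\mu$ in the uniform case. Both bounds follow from a transform that turns any trade-off between quality and entropy into the trade-off that efficient algorithms can guarantee. For submodular functions we also determine the best ratio when a good solution is supplied. With unrestricted costs, no positive ratio is possible.
\end{abstract}

\section{Introduction}

A decision maker is often better served by several different good solutions than by a single best one. Neumann, Bossek and Neumann~\cite{NBN} formalised this for submodular optimisation: find $\mu$ feasible solutions, each of value at least $f_{\min}$, whose entropy is as large as possible. For a single solution, the price of efficient computation is the classical factor $1-1/e$. We ask for the corresponding price in diversity. What fraction of the largest possible entropy can be obtained in polynomial time, if every solution has to meet the threshold?

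\subsection{Related work}

Monotone submodular maximisation admits the ratio $1-1/e$ under a uniform or a knapsack constraint~\cite{NWF,Svi}, and this ratio is optimal~\cite{NW,Feige}.

The diversifying greedy sampling algorithm of~\cite{NBN} chooses $B-m$ elements greedily and the remaining $m$ at random. An evolutionary algorithm then increases the entropy further. That paper proves quality guarantees, but no approximation ratio for the entropy. Its analysis certifies a threshold of $\rho$ times the optimum for margins up to $m/B\approx1+\frac1\alpha\ln(1-\rho)$. The sampled population has entropy at most $m\log\mu$, whereas the optimum can be $B\log\mu$.

The closest later work is by Do, Guo, Neumann and Neumann~\cite{DGNN}. They study greedy algorithms under matroid constraints and measure diversity by the sum of pairwise Hamming distances. For submodular functions and a uniform constraint they obtain the ratio $1+\ln(1-\rho)$.

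General frameworks for diverse solutions appear in~\cite{Gao,Hanaka,Galvez}. G\'alvez et al.~\cite{Galvez} give approximation schemes for NP-hard problems that relax both diversity and quality. They also show that the quality threshold has to be relaxed for the linear knapsack problem. We are not aware of an earlier tight ratio for diversity at a fixed submodular threshold.

Our algorithm builds on continuous greedy~\cite{CCPV}, in the multi-objective form of Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ}. Exponential weighting of time was used by Feldman~\cite{Feldman} to trade a submodular objective against a linear one. Our lower bounds start from the hidden-optimum method of~\cite{NW} and from Feige's theorem~\cite{Feige}.

\subsection{Our contribution}

We show that the answer is $r_\alpha(\rho)$ for uniform constraints and for knapsack constraints with small costs, whenever $\rho<1-e^{-\alpha}$ (Theorem~\ref{thm:ratio}). The algorithm works for every $\mu$. The matching lower bound holds in the value-oracle model, for every $\mu\ge2$ under knapsack constraints and for sufficiently large $\mu$ under uniform constraints. For maximum coverage with $\mu$ part of the input, a better ratio would imply $\mathrm{NP}=\mathrm{RP}$. The algorithm achieves the same ratio for Hamming distances, which improves the ratio $1+\ln(1-\rho)$ at every $\rho\in(0,1-1/e)$.

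The formula is a special case of a result about the whole trade-off. Let $H^*(q)$ be the largest entropy at relative quality $q$, and suppose that costs are small. For any nondecreasing schedule $q(t)$ of quality levels, we can reach
\[
\text{quality}\quad\int_0^1\alpha e^{-\alpha(1-t)}q(t)\,dt
\qquad\text{together with entropy}\quad\int_0^1H^*(q(t))\,dt,
\]
up to arbitrarily small errors (Theorem~\ref{thm:alg}). All parts of the budget count equally for entropy, but late parts count more for quality. The algorithm therefore pursues diversity first and quality last, which reverses the order used in diversifying greedy sampling. Conversely, for every step function prescribed as a lower bound on the shape of $H^*$, there are instances on which no efficient algorithm does better than these schedules (Theorem~\ref{thm:hard}, with the same conditions on $\mu$ as above).

Evolutionary diversity optimisation usually starts from a known good solution. For submodular functions we determine the optimal ratio $\bar r(\rho)$ in this setting too, under the same conditions on costs and on $\mu$ (Theorem~\ref{thm:seed}). Here $\rho<1$ is measured relative to the supplied solution. Table~\ref{tab} compares the ratios. Some restriction on knapsack costs is necessary for all of these results (Theorem~\ref{thm:knap}).

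\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
$\rho$ & $0.1$ & $0.3$ & $0.5$ & $0.6$ & $0.9$\\
\midrule
common greedy part, $1+\ln(1-\rho)$ & 0.895 & 0.643 & 0.307 & 0.084 & --\\
optimal ratio $r_1(\rho)$ & 0.958 & 0.828 & 0.541 & 0.197 & --\\
optimal ratio $\bar r(\rho)$, solution supplied & 0.959 & 0.844 & 0.659 & 0.531 & 0.110\\
\bottomrule
\end{tabular}
\caption{Approximation ratios for submodular functions.}\label{tab}
\end{table}

The next section defines the problem and the transform. We then present the algorithm and the lower bounds, and combine them into tight ratios. Afterwards we treat the case of a supplied solution and conclude.

\section{Problem Formulation}

Let $V$ be a set of $n$ elements, and let $f\colon2^V\to\mathbb R_{\ge0}$ be monotone and given by a value oracle. Write $f(v\mid A)=f(A+v)-f(A)$. For $\alpha\in(0,1]$, the function $f$ is \emph{$\alpha$-submodular} if $f(v\mid A)\ge\alpha f(v\mid A')$ whenever $A\subseteq A'$ and $v\notin A'$. The case $\alpha=1$ is submodularity. We assume that $\alpha$ is known. Adding the elements of $X$ to $A$ one at a time shows that
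\begin{equation}\label{eq:tele}
\alpha\sum_{v\in X\setminus A}f\bigl(v\mid (A\cup X)-v\bigr)\;\le\; f(A\cup X)-f(A)\;\le\;\frac1\alpha\sum_{v\in X}f(v\mid A).
\end{equation}

Elements have costs $c(v)>0$, and $X\subseteq V$ is \emph{feasible} if $c(X)\le B$. We always assume $B\le c(V)$. The constraint is \emph{uniform} if all costs are $1$ and $B$ is an integer. It is \emph{$\gamma$-small} if $c(v)\le\gamma B$ for all $v$. Let $\OPT>0$ be the largest value of a feasible set.

A \emph{population} is a tuple $P=(P_1,\dots,P_\mu)$ of feasible sets, where $\mu\ge2$. If $p_v$ is the fraction of its members that contain $v$, then its entropy~\cite{NBN} is
\[
H(P)=\sum_{v\in V}\varphi(p_v),\qquad\varphi(p)=-p\log p,
\]
where $\log=\log_2$. The function $\varphi$ is concave and satisfies
\begin{equation}\label{eq:phi}
\varphi(0)=\varphi(1)=0,\qquad\varphi\le1,\qquad\varphi\ge\tfrac12\ \text{ on }[\tfrac13,\tfrac12].
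\end{equation}
A population has \emph{quality} $q\in[0,1]$ if all its members have value at least $q\cdot\OPT$. Let $H^*(q)$ be the largest entropy of such a population. The function $H^*$ is nonincreasing.

An algorithm receives a threshold $f_{\min}$, but not $\OPT$. We write $\sigma=f_{\min}/\OPT$. The algorithm has \emph{ratio $r$} on a class of instances if it always returns a population $P$ of quality $\sigma$ and $\E H(P)\ge rH^*(\sigma)$. Polynomial time means polynomial in $\mu$ and the size of the instance.

A \emph{schedule} is a nondecreasing function $q\colon[0,1]\to[0,1]$. For a nonincreasing function $h\colon[0,1]\to\mathbb R_{\ge0}$ and $\sigma\le1-e^{-\alpha}$, define
\[
\val(q)=\int_0^1\alpha e^{-\alpha(1-t)}q(t)\,dt,\qquad
\Phi_h(\sigma)=\sup\Bigl\{\int_0^1h(q(t))\,dt\;:\;\val(q)\ge\sigma\Bigr\}.
\]
For $\rho<1$, let $q_{\rho,s}$ be the schedule that equals $\rho$ on $[0,s)$ and $1$ on $[s,1]$. Its value is $1-\rho e^{-\alpha}-(1-\rho)e^{-\alpha(1-s)}$. Hence, for every real $\xi$,
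\begin{equation}\label{eq:two}
\val(q_{\rho,s})\ge\rho+\xi
\quad\Longleftrightarrow\quad
e^{\alpha s}\le e^\alpha-\frac{\rho+e^\alpha\xi}{1-\rho}.
\end{equation}
For $\xi=0$, the right-hand condition is $s\le r_\alpha(\rho)$.

\section{Diverse Sets for Uniform and Knapsack Constraints}

\subsection{Scheduled Diversifying Greedy}

Fix $\eps\in(0,1)$ and set
\[
\delta=\frac1{\lceil8/\eps\rceil},\qquad
\eta=\frac{\alpha^2\delta^3}{4},\qquad
\gamma=\frac{\eta\delta^2}{8},\qquad
T=\frac n\delta .
\]
We assume that the constraint is $\gamma$-small and that $\sigma\le1-e^{-\alpha}-\eps$.

\paragraph{A reserve solution.}
Starting from $G=\emptyset$, repeatedly add an element $v\notin G$ that maximises $f(v\mid G)/c(v)$, until $c(G)\ge(1-2\delta)B$. Then $c(G)\le(1-\delta)B$. By~\eqref{eq:tele}, the chosen quotient is always at least $\alpha(\OPT-f(G))/B$. The usual greedy induction gives
\[
f(G)\ge(1-e^{-\alpha(1-2\delta)})\OPT\ge(1-e^{-\alpha}-2\delta)\OPT\ge f_{\min}.
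\]
As $c(V\setminus G)\ge\delta B$, there are at least $\lfloor\delta/\gamma\rfloor$ elements outside $G$. Choose that many; together they cost at most $\delta B$. Add them to $\lfloor\mu/2\rfloor$ of $\mu$ copies of $G$. By~\eqref{eq:phi}, the resulting population $P^0$ of quality $\sigma$ satisfies
\begin{equation}\label{eq:base}
H(P^0)\ge\tfrac12\lfloor\delta/\gamma\rfloor\ge2/(\eta\delta).
\end{equation}

\paragraph{Fractional populations.}
Let $\bar\varphi$ be the piecewise linear interpolation of $\varphi$ at the multiples of $1/\mu$. For $x=(x_1,\dots,x_\mu)$ with $x_i\in[0,1]^V$, put
\[
\bar H(x)=\sum_{v\in V}\bar\varphi\Bigl(\frac1\mu\sum_{i=1}^\mu x_{iv}\Bigr).
\]
This function is concave and nonnegative, and it agrees with $H$ on incidence vectors. Let $R(x_i)$ be the random set that contains each $v$ independently with probability $x_{iv}$.

\paragraph{One run.}
A run receives an estimate $U$ of $\OPT$ and levels $q_1\le\dots\le q_T$.
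\begin{enumerate}
\item Start with $C=\emptyset$. While some $v$ has $f(v\mid C)>\eta U$, add it to $C$. Define $F(x_i)=\E f(C\cup R(x_i))$.
\item Start with $x=0$. For $\ell=1,\dots,T$, do the following.
\begin{enumerate}
\item By sampling, compute estimates $\hat F_i$ of $F(x_i)$ and $\hat w_{iv}$ of $w_{iv}=\E f(v\mid C\cup R(x_i))$, aiming at additive error $\delta U/(n+1)$.
\item Find $y^\ell$ that maximises $\bar H(y)$ subject to
\[
y_i\in[0,1]^V,\qquad c\cdot y_i\le B,\qquad \hat w_i\cdot y_i\ge\alpha(q_\ell-\hat F_i)-\delta U\qquad(1\le i\le\mu).
\]
This is a linear program. If it is infeasible, abandon the run.
\item Set $x\leftarrow x+\frac{1-\delta}{T}\,y^\ell$.
\end{enumerate}
\item Independently for each $v$, draw $I_v\subseteq\{1,\dots,\mu\}$ such that $\Pr[i\in I_v]=x_{iv}$ and $|I_v|$ equals $\sum_ix_{iv}$ rounded up or down. Let $R_i=\{v:i\in I_v\}$.
\item Set $P_i=C\cup R_i$ if this set is feasible and has value at least $f_{\min}$. Otherwise \emph{replace} it by $P_i=G$.
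\end{enumerate}
Step 3 is systematic sampling~\cite{Madow}: lay intervals of lengths $x_{1v},\dots,x_{\mu v}$ end to end, and select those that meet a uniformly shifted copy of $\mathbb Z$.

\emph{Scheduled diversifying greedy} (SDG) tries every $U=2^j\max_vf(\{v\})$ with integer $0\le j\le\log((n+1)/\alpha)$. For each $U$, it performs a run for every nondecreasing sequence of levels in $\{0,\delta U,2\delta U,\dots,2U\}$ that is constant on each of the $1/\delta$ consecutive blocks of $n$ steps. It returns the population of largest entropy among $P^0$ and the results of these runs.

\begin{theorem}\label{thm:alg}
Let $f$ be monotone and $\alpha$-submodular, let the constraint be $\gamma$-small for the above $\gamma=\Theta(\alpha^2\eps^5)$, and let $\sigma\le1-e^{-\alpha}-\eps$. For fixed $\alpha$ and $\eps$ and for every $\mu$, SDG runs in polynomial time, always returns a population $P$ of quality $\sigma$, and satisfies
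\[
\E H(P)\ge(1-\eps)\,\Phi_{H^*}(\sigma+\eps).
\]
\end{theorem}

\begin{proof}
Step 4 ensures feasibility and quality. There are $2^{O(1/\eps)}$ level sequences for each $U$. Normalise $\OPT=1$ and write $\Phi=\Phi_{H^*}(\sigma+\eps)$. By~\eqref{eq:base} we may assume $\Phi\ge2/(\eta\delta)$. It suffices to analyse one run.

\emph{Choice of the run.}
Singletons are feasible, and~\eqref{eq:tele} gives $\OPT\le\frac{n+1}{\alpha}\max_vf(\{v\})$. So one of the estimates satisfies $\frac12\le U\le1$. Fix it.

Let $q$ be a schedule with $\val(q)\ge\sigma+\eps$. On each interval $((j-1)\delta,j\delta]$, replace $q$ by $q((j-1)\delta)$ rounded down to a multiple of $\delta U$. The new schedule $\tilde q$ satisfies $\tilde q\le q$ and $\int_0^1(q-\tilde q)\le2\delta$. Thus $H^*(\tilde q(t))\ge H^*(q(t))$ and $\val(\tilde q)\ge\sigma+6\delta$. Only finitely many $\tilde q$ arise. Hence SDG tries a sequence $q_\ell=\tilde q(\ell/T)\in[0,1]$ with
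\begin{equation}\label{eq:sched}
\val(\tilde q)\ge\sigma+6\delta,\qquad\frac1T\sum_{\ell=1}^TH^*(q_\ell)\ge\Phi .
\end{equation}

\emph{The common part.}
We have $\gamma(2/\eta+1)\le\delta/2$, so all sets of at most $2/\eta+1$ elements are feasible. Each addition in Step 1 raises the value by more than $\eta/2$. Therefore
\begin{equation}\label{eq:core}
|C|\le2/\eta,\qquad c(C)+\gamma B\le\delta B/2,\qquad f(v\mid A)\le\eta/\alpha\le\delta\quad\text{for all }A\supseteq C.
\end{equation}
All values sampled in Step 2 thus lie in $[0,n+1]$. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $1-\delta$. Every run uses this number of samples. We condition on an outcome of Step 2 in which all estimates are accurate.

\emph{Fractional entropy.}
In step $\ell$, let $Q$ be a population of quality $q_\ell$ and entropy $H^*(q_\ell)$. By~\eqref{eq:tele} and monotonicity, $\sum_{v\in Q_i}w_{iv}\ge\alpha(q_\ell-F(x_i))$. The estimation errors in one constraint add up to at most $\delta U$. So the incidence vectors of $Q$ are feasible for the linear program, and $\bar H(y^\ell)\ge H^*(q_\ell)$. By concavity, $\bar H(0)=0$ and~\eqref{eq:sched}, the final point satisfies
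\begin{equation}\label{eq:frac}
\bar H(x)\ge(1-\delta)\Phi .
\end{equation}

\emph{Fractional quality.}
Fix $i$, and let $F_\ell$ be the value of $F(x_i)$ after step $\ell$. The linear program guarantees $w_i\cdot y_i^\ell\ge\alpha(q_\ell-F_{\ell-1})-2\delta$. Put $\theta=(1-\delta)/T$. The set $R(x_i+\theta y_i^\ell)$ can be coupled so as to contain the union of independent sets $R(x_i)$ and $R(\theta y_i^\ell)$. The second of these equals $\{v\}$ with probability at least $\theta(1-\theta)^ny^\ell_{iv}\ge\frac{1-2\delta}{T}y^\ell_{iv}$. By monotonicity,
\[
F_\ell-F_{\ell-1}\ge\frac{1-2\delta}{T}\,w_i\cdot y_i^\ell\ge0 .
\]
It follows that
\begin{equation}\label{eq:rec}
F_\ell-F_{\ell-1}\ge(1-e^{-\alpha/T})(q_\ell-F_{\ell-1})-4\delta/T .
\end{equation}
Indeed, this is trivial if $q_\ell\le F_{\ell-1}$. Otherwise we use $0<q_\ell-F_{\ell-1}\le1$ and $1-e^{-\alpha/T}\le\alpha/T$. Unrolling~\eqref{eq:rec} gives
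\begin{equation}\label{eq:qual}
F(x_i)\ge\sum_{\ell=1}^T(1-e^{-\alpha/T})e^{-\alpha(1-\ell/T)}q_\ell-4\delta=\val(\tilde q)-4\delta\ge\sigma+2\delta .
\end{equation}

\emph{Replacements are rare.}
The set $R_i$ is distributed as $R(x_i)$. Let $Z=f(C\cup R_i)$. The Efron--Stein inequality~\cite[Chapter 3]{BLM}, together with~\eqref{eq:core} and~\eqref{eq:tele}, gives
\[
\operatorname{Var}Z\le\E\sum_{v\in R_i\setminus C}f\bigl(v\mid(C\cup R_i)-v\bigr)^2\le\frac{\eta}{\alpha^2}\,\E Z .
\]
Put $\Delta=\E Z-\sigma-\delta$. Then $\Delta\ge\delta$ and $\E Z\le\Delta+1$. Chebyshev's inequality yields
\[
\Pr[Z<\sigma+\delta]\le\frac{\eta(\Delta+1)}{\alpha^2\Delta^2}\le\frac{2\eta}{\alpha^2\delta^2}=\frac\delta2 .
\]
The cost $c(R_i)$ has mean at most $(1-\delta)B$ and variance at most $\gamma B^2$. It therefore exceeds $(1-\delta/2)B$ with probability at most $4\gamma/\delta^2\le\delta/2$.

Fix $v\notin C$. If neither of these two events occurs, then~\eqref{eq:core} gives
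\[
f(C\cup(R_i-v))\ge\sigma\qquad\text{and}\qquad c(C\cup(R_i+v))\le B .
\]
This displayed event is independent of $I_v$, and it implies that solution $i$ is not replaced. Hence
\begin{equation}\label{eq:rep}
\Pr[\,i\text{ is replaced}\mid I_v\,]\le\delta .
\end{equation}

\emph{Entropy after rounding.}
Let $v\notin C$ and $N=|I_v|$. By Step 3, $\E\varphi(N/\mu)=\bar\varphi(\frac1\mu\sum_ix_{iv})$. Suppose $0<N<\mu$. Let $a$ and $b$ count the replaced indices inside and outside $I_v$. The final number of solutions containing $v$ lies in $[N-a,N+b]$. As $\varphi$ is concave and vanishes at $0$ and $1$,
\[
\varphi(p_v)\ge\Bigl(1-\frac aN-\frac b{\mu-N}\Bigr)\varphi(N/\mu).
\]
By~\eqref{eq:rep}, $\E[\varphi(p_v)\mid I_v]\ge(1-2\delta)\varphi(N/\mu)$. This also holds for $N\in\{0,\mu\}$. Summing over $v\notin C$ and using~\eqref{eq:frac} and $|C|\le2/\eta\le\delta\Phi$, we obtain expected entropy at least
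\[
(1-2\delta)\bar H(x)-|C|\ge(1-4\delta)\Phi .
\]
Removing the conditioning leaves $(1-5\delta)\Phi$. Since $8\delta\le\eps$, it also suffices to solve the linear programs to relative accuracy $\delta$, so their objective may use rounded logarithms.
\end{proof}

\subsection{Small Budgets}

A uniform constraint is $\gamma$-small as soon as $B\ge1/\gamma$. For the remaining budgets there is an approximation scheme.

\begin{theorem}\label{thm:small}
For a uniform constraint with constant $B$, any $\sigma\le1$ and any fixed $\eps>0$, ratio $1-\eps$ is attainable in polynomial time.
\end{theorem}

\begin{proof}
List all feasible sets of value at least $f_{\min}$. If $\log\mu<1/\eps$, try all populations. Otherwise use linear programming to find a distribution on the list whose marginals $p$ maximise $\sum_v\bar\varphi(p_v)$. The maximum is at least $H^*(\sigma)$. Return $\mu$ independent samples.

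Let $N\sim\mathrm{Bin}(\mu,p)$ and $N'\sim\mathrm{Bin}(\mu-1,p)$ with $p>0$. By Jensen's inequality,
\[
\E\varphi(N/\mu)=-p\,\E\log\frac{1+N'}{\mu}\ge p\,\psi\Bigl(\log\frac1p\Bigr),
\qquad\psi(u)=-\log\Bigl(\frac1\mu+\frac{\mu-1}{\mu}2^{-u}\Bigr).
\]
The function $\psi$ is concave and increasing, with $\psi(0)=0$ and $\psi(\log\mu)\ge\log\mu-1$. Thus $\psi(u)\ge(1-\eps)\min\{u,\log\mu\}$. The claim follows because $\bar\varphi(p)\le p\min\{\log\frac1p,\log\mu\}$.
\end{proof}

\section{Limitations of Efficient Algorithms}

We now show that the transform $\Phi$ cannot be improved. The construction offers one hard optimisation problem at several quality levels, and lower levels provide more entropy per unit of budget.

\subsection{A Hidden Optimum}

Given $k$ and $\eps\in(0,1)$, call a set $X$ \emph{lucky} for a function $g$ if
\[
g(X)>1-e^{-\alpha|X|/k}+\eps .
\]
The next lemma adapts~\cite{NW}. Single-solution lower bounds for weak forms of submodularity are known~\cite{HFWK,Origin}. We include a proof because we need the statement for sets of every size.

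\begin{lemma}\label{lem:hidden}
For all $\alpha$ and $\eps$ there are constants $M\in\mathbb N$ and $\beta>0$ with the following property. For infinitely many $k$, there is a random monotone $\alpha$-submodular function $g\colon2^W\to[0,1]$ with $|W|=Mk$ and $g(O)=1$ for some $O$ of size $k$, such that any algorithm making $Q$ queries asks for a lucky set with probability at most $Qe^{-\beta k}$.
\end{lemma}

\begin{proof}
Let $\beta=1/\lceil2/\eps\rceil$, $K=1+\frac1\alpha\ln\frac1\beta$ and $M=\lceil e^2K/\beta\rceil$. Let $k$ be large with $d=\beta k$ an integer, and let $O$ be a uniformly random $k$-subset of $W$. For $X\subseteq W$, put $a=\max\{|X\cap O|-d,0\}$ and $b=|X|-a$. Define
\[
\tilde g(X)=1-\Bigl(1-\frac ak\Bigr)\Bigl(1-\frac\alpha k\Bigr)^b,\qquad
g(X)=\min\Bigl\{1,\frac{\tilde g(X)}{1-\beta}\Bigr\}.
\]
Then $g(O)=1$.

Adding an element raises either $b$ or $a$ by one. The gain in $\tilde g$ is $\frac\alpha k(1-\frac ak)(1-\frac\alpha k)^b$ in the first case and $\frac1k(1-\frac\alpha k)^b$ in the second. Both gains are nonnegative and nonincreasing in $X$. As $X$ grows, an element can only change from the first case to the second. Such an element lies in $O$, so $a=0$ while it is in the first case. Hence $\tilde g$ is monotone and $\alpha$-submodular. The same holds for $g$, because $g(v\mid X)=\min\{\tilde g(v\mid X)/(1-\beta),\,1-g(X)\}$.

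Let $g_0(X)=\min\{1,(1-(1-\alpha/k)^{|X|})/(1-\beta)\}$. This function does not depend on $O$. It is at most $1-(1-\alpha/k)^{|X|}+\beta$, so it has no lucky set when $k$ is large. If $|X|\ge Kk$, then $b\ge(K-1)k$ and $g(X)=g_0(X)=1$. If $|X|<Kk$, then $g(X)=g_0(X)$ unless $|X\cap O|>d$. For a fixed $X$, this has probability at most
\[
\binom{|X|}{d}M^{-d}\le\Bigl(\frac{eK}{\beta M}\Bigr)^d\le e^{-d}.
\]
Fix the random bits of the algorithm and run it on $g_0$. With probability at least $1-Qe^{-d}$, the functions $g$ and $g_0$ agree on all of its queries. In that case the run on $g$ is identical and asks for no lucky set.
\end{proof}

\subsection{Instances with a Prescribed Trade-off}

A \emph{staircase} is given by levels $0=q_0\le q_1<\dots<q_L=1$ and heights $1\ge h_1\ge\dots\ge h_L\ge0$. It is the function with $h(q)=h_j$ for the least $j\ge1$ such that $q_j\ge q$.

Let $g\colon2^W\to[0,1]$ be monotone and $\alpha$-submodular, with $g(O)=1$ for some $O$ of size $k$. Put $M=|W|/k$. We use one of two choices of parameters.
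\begin{itemize}
\item[(a)] \emph{Knapsack.} For any $\mu\ge2$, let $d_j=\lfloor h_j/\eps\rfloor+1$, $m_j=\mu$ and $\Lambda=(k/\eps)\log\mu$.
\item[(b)] \emph{Uniform.} For $\log\mu\ge(L+\log(3M))/\eps$, let $d_j=1$, $m_j=\min\{\mu,\lceil2\mu^{h_j}\rceil\}$ and $\Lambda=k\log\mu$.
\end{itemize}
Let $D=\prod_jd_j$. For each $j$, split $\{1,\dots,D\}$ into $d_j$ intervals of equal length. The elements of \emph{level} $j$ are the tuples $(j,u,I,i)$, where $u\in W$, $I$ is one of these intervals and $1\le i\le m_j$. Each costs $1/d_j$, and the budget is $B=k$. For a set $S$ of elements, define its \emph{projections} and its value by
\[
S_{j,\kappa}=\{u:(j',u,I,i)\in S\text{ for some }j'\ge j,\ I\ni\kappa\text{ and }i\},
\]
\[
f(S)=\sum_{j=1}^L(q_j-q_{j-1})\,\frac1D\sum_{\kappa=1}^Dg(S_{j,\kappa}).
\]
An element adds at most one member of $W$ to each projection. So every summand, and hence $f$, is monotone and $\alpha$-submodular. The constraint is $(1/k)$-small, and it is uniform in case (b).

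Let $z_j(S)$ be the fraction of the budget that $S$ spends on level $j$, and let $y_j(S)=\sum_{j'\ge j}z_{j'}(S)$.

\begin{lemma}\label{lem:red}
In both cases the instance has the following properties.
\begin{enumerate}
\item[(i)] $\OPT=1$, and $H^*(q)\ge\Lambda h(q)$ for all $q\in[0,1]$.
\item[(ii)] Every population satisfies $H(P)\le\Lambda\bigl(\eps+\max_i\sum_jh_jz_j(P_i)\bigr)$.
\item[(iii)] If no projection of $S$ is lucky, then $f(S)\le\eps+\sum_j(q_j-q_{j-1})(1-e^{-\alpha y_j(S)})$.
\item[(iv)] If $P$ has quality $\sigma\le1-e^{-\alpha}$ and no member has a lucky projection, then $H(P)\le\Lambda(\Phi_h(\sigma-\eps)+\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $j$ and $i$. The set of all $(j,u,I,i)$ with $u\in O$ has cost $k$ and value at least $q_j$. Since $f\le1$, the case $j=L$ gives $\OPT=1$. Form a population by cycling through these $m_j$ disjoint sets. In case (a), its entropy is $kd_j\log\mu\ge\Lambda h_j$. In case (b), each frequency is at most $1/\mu$ if $m_j=\mu$, and at most $2/m_j$ otherwise. So the frequencies are at most $\mu^{-h_j}$. They sum to $k$, and the entropy is at least $kh_j\log\mu=\Lambda h_j$.

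(ii) Let $\bar z_j$ be the average of $z_j(P_i)$ over $i$. The frequencies on level $j$ sum to $kd_j\bar z_j$, and $\sum_j\bar z_j\le1$. In case (a), every frequency satisfies $\varphi(p)\le p\log\mu$, so
\[
H(P)\le k\log\mu\sum_jd_j\bar z_j\le\Lambda\sum_j(h_j+\eps)\bar z_j .
\]
In case (b), we use $\varphi(p)\le p\log a+1/a$, which holds for all $a>0$ because $-pa\log(pa)\le1$. Apply it with $a=Mm_j\le3M\mu^{h_j}$ to the $Mkm_j$ elements of level $j$. This gives
\[
H(P)\le\Lambda\sum_jh_j\bar z_j+k\log(3M)+Lk\le\Lambda\Bigl(\sum_jh_j\bar z_j+\eps\Bigr).
\]
In both cases, the average over $i$ is at most the maximum.

(iii) An element of level $j'$ contributes to a fraction $1/d_{j'}$ of the indices $\kappa$, and this fraction equals its cost. Hence $\frac1D\sum_\kappa|S_{j,\kappa}|\le ky_j(S)$. The claim follows from the concavity of $1-e^{-\alpha y}$.

(iv) For a member $S$ of $P$, consider the schedule
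\[
q(t)=\sum_j(q_j-q_{j-1})\,\mathbf 1[t>1-y_j(S)].
\]
Its value is the sum in (iii), and is therefore at least $\sigma-\eps$. It equals $q_j$ on an interval of length $z_j(S)$. Hence $\sum_jh_jz_j(S)\le\int_0^1h(q(t))\,dt\le\Phi_h(\sigma-\eps)$. Now apply (ii).
\end{proof}

\begin{theorem}\label{thm:hard}
Fix $\alpha$, $\eps$ and a staircase $h$. Consider either $\gamma$-small knapsack constraints with any fixed $\gamma>0$ and $\mu\ge2$, or uniform constraints with any sufficiently large fixed $\mu$. There is $\zeta>0$ such that, for infinitely many $n$, there are a number $\Lambda>0$ and a random monotone $\alpha$-submodular instance on $n$ elements with the following properties.
\begin{itemize}
\item The instance always satisfies $H^*\ge\Lambda h$.
\item For every $\sigma\in[0,1-e^{-\alpha}]$, an algorithm making at most $e^{\zeta n}$ value queries finds a population of quality $\sigma$ and entropy above $\Lambda(\Phi_h(\sigma-\eps)+\eps)$ with probability at most $e^{-\zeta n}$.
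\end{itemize}
\end{theorem}

\begin{proof}
Apply the construction to the function of Lemma~\ref{lem:hidden}, with $k\ge1/\gamma$ in the knapsack case. Then $n=\Theta(k)$. A query to $f$ is answered by $LD$ queries to $g$. A further $\mu LD$ queries evaluate all projections of the output. By Lemma~\ref{lem:red}(iv), a successful run asks for a lucky set. By Lemma~\ref{lem:hidden}, this has probability at most $LD(e^{\zeta n}+\mu)e^{-\beta k}$, which is at most $e^{-\zeta n}$ for small $\zeta$ and large $k$.
\end{proof}

If $H^*\ge\Lambda h$, then Theorem~\ref{thm:alg} guarantees entropy $(1-\eps)\Lambda\Phi_h(\sigma+\eps)$. The two theorems thus match for every staircase, up to arbitrarily small errors in quality and entropy.

\section{Tight Approximation Ratios}

\subsection{Uniform Constraints and Small Costs}

\begin{theorem}\label{thm:ratio}
Fix $\alpha\in(0,1]$, $0<\rho<1-e^{-\alpha}$ and $\eps>0$. Consider monotone $\alpha$-submodular functions and thresholds $f_{\min}\le\rho\cdot\OPT$.
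\begin{enumerate}
\item There are $\gamma>0$ and a polynomial-time algorithm with ratio $r_\alpha(\rho)-\eps$ for all $\mu$, all uniform constraints and all $\gamma$-small knapsack constraints.
\item Ratio $r_\alpha(\rho)+\eps$ requires exponentially many value queries. This holds for $\gamma$-small knapsack constraints with any fixed $\gamma>0$ and $\mu\ge2$, and for uniform constraints with any sufficiently large fixed $\mu$.
\item Let $\alpha=1$ and let $\rho$ be rational. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm has ratio $r_1(\rho)+\eps$ for maximum coverage with a uniform constraint and $\mu$ part of the input.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply the earlier results with a sufficiently small accuracy $\eps'$ in place of $\eps$.

1. Let $s$ satisfy $e^{\alpha s}=e^\alpha-(\rho+e^\alpha\eps')/(1-\rho)$. Then $s\to r_\alpha(\rho)\in(0,1)$ as $\eps'\to0$. Since $\sigma\le\rho$, equivalence~\eqref{eq:two} gives $\val(q_{\sigma,s})\ge\sigma+\eps'$. Hence $\Phi_{H^*}(\sigma+\eps')\ge sH^*(\sigma)$. Use Theorem~\ref{thm:alg}, or Theorem~\ref{thm:small} if the constraint is uniform with $B<1/\gamma$.

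2. Take the staircase with $(q_1,h_1)=(\rho,1)$ and $(q_2,h_2)=(1,0)$, and let $f_{\min}=\rho$. Then $H^*(\rho)\ge\Lambda$. A schedule with $\int_0^1h(q(t))\,dt=s$ is pointwise at most $q_{\rho,s}$. So~\eqref{eq:two} gives
\begin{equation}\label{eq:upper}
\Phi_h(\rho-\eps')+\eps'\le\frac1\alpha\ln\Bigl(e^\alpha-\frac{\rho-e^\alpha\eps'}{1-\rho}\Bigr)+\eps'\le r_\alpha(\rho)+\frac\eps2 .
\end{equation}
Every population has entropy at most $2\Lambda$, by Lemma~\ref{lem:red}(ii). An algorithm with ratio $r_\alpha(\rho)+\eps$ therefore exceeds $\Lambda(r_\alpha(\rho)+\eps/2)$ with probability at least $\eps/4$. Theorem~\ref{thm:hard} gives the claim.

3. Feige~\cite{Feige} proved that, for every $\xi>0$, it is NP-hard to distinguish set systems in which $k$ sets cover the universe from those in which no $k$ sets cover more than a fraction $1-1/e+\xi$. Let $W$ index the sets of such a system, and let $g$ be the covered fraction. Apply case (b) of the construction with the staircase from part 2. As $M\le|W|$, a polynomially large $\mu$ suffices. The function $f$ is a combination of two coverage functions with fixed rational weights. After copying points of the universe, it is a multiple of an unweighted coverage function.

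Suppose that $k$ sets cover the universe. By~\eqref{eq:upper} and Lemma~\ref{lem:red}(iv), with probability at least $\eps/4$ some projection $X$ of the output is lucky. It has at most $k$ elements. Extending it greedily to $k$ sets leaves an uncovered fraction of at most
\[
(e^{-|X|/k}-\eps')\,e^{-(k-|X|)/k}\le(1-\eps')/e .
\]
For $\xi<\eps'/e$, such a collection cannot exist in the second case of Feige's theorem. Running the algorithm with its polynomial time limit thus distinguishes the two cases with one-sided error.
\end{proof}

For $\rho>1-e^{-\alpha}$, Lemma~\ref{lem:hidden} shows that even one solution meeting the threshold can require exponentially many queries.

\paragraph{Hamming distances.}
The sum of pairwise Hamming distances equals $\mu^2\sum_vp_v(1-p_v)$, so it corresponds to $\varphi(p)=4p(1-p)$. Part 1 and the knapsack case of part 2 hold for this measure as well. The proof of Theorem~\ref{thm:alg} uses only concavity and~\eqref{eq:phi}. In Theorem~\ref{thm:small}, independent sampling gives $\E\varphi(N/\mu)=(1-1/\mu)\varphi(p)$. In case (a) of the construction, it suffices to replace $\log\mu$ by $\mu\varphi(1/\mu)$. We do not claim tightness for this measure under uniform constraints.

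\subsection{Arbitrary Costs}

For a single solution of a submodular problem, uniform and knapsack constraints admit the same ratio. For diverse sets they do not. The proof uses an element that fills the whole knapsack, as in~\cite{Galvez}. Here the obstruction survives a constant-factor relaxation of the threshold.

\begin{theorem}\label{thm:knap}
Fix $\alpha,\rho\in(0,1]$, $\mu\ge2$ and $\lambda\in(1-e^{-\alpha},1]$. There are random monotone $\alpha$-submodular knapsack instances with $H^*(\rho)=\Omega(n)$ on which an algorithm making polynomially many queries finds a population of quality $\lambda\rho$ and positive entropy only with exponentially small probability.
\end{theorem}

\begin{proof}
Choose $\eps<\lambda-(1-e^{-\alpha})$. Let $f_1$ be the function of case (a) with $L=1$ and $q_1=h_1=1$, built from Lemma~\ref{lem:hidden}. Add an element $v^*$ of cost $B$, and set $f(S)=\rho f_1(S-v^*)+\mathbf 1[v^*\in S]$. Then $\OPT=1$ and $H^*(\rho)\ge\Lambda=\Omega(n)$. The only feasible set containing $v^*$ is $\{v^*\}$. By Lemma~\ref{lem:red}(iii), every other feasible set of value at least $\lambda\rho$ has a lucky projection. A population of positive entropy has a member other than $\{v^*\}$, so Lemma~\ref{lem:hidden} gives the claim.
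\end{proof}

\section{Diversifying a Known Solution}

Suppose now that a feasible solution $X$ of positive value is part of the input. Thresholds above $(1-1/e)\OPT$ then become meaningful. Define
\[
\Gamma_\rho(s)=s\,(1-\rho+\rho e^{-s}).
\]
For $0<\rho<1$, this function has slope at least $1-\rho$ on $[0,1]$. Let $\bar r(\rho)$ be the unique solution of $\Gamma_\rho(s)=1-\rho$ in $(0,1)$.

\begin{theorem}\label{thm:seed}
Fix $0<\rho<1$ and $\eps>0$. Let $f$ be monotone and submodular, and let a feasible $X$ with $f_{\min}\le\rho f(X)$ be supplied. Then parts 1 and 2 of Theorem~\ref{thm:ratio} hold with $\bar r(\rho)$ in place of $r_\alpha(\rho)$, under the same conditions on costs and on $\mu$. The lower bound holds even if $X$ is optimal.
\end{theorem}

\begin{proof}
\emph{Algorithm.} Small uniform budgets are covered by Theorem~\ref{thm:small}. Otherwise scale so that $f(X)=1$, and replace $f$ by $\min\{f,1\}$. This preserves submodularity and the sets that meet the threshold. Now $\OPT=1$ and $\sigma\le\rho$. Take $U=1$, take $\delta$ sufficiently small, and define $\eta$, $\gamma$ and $T$ as before. Let $s$ be the largest multiple of $\delta$ that is at most $\bar r(\rho)-7\delta/(1-\rho)$.

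To obtain the reserve solution $G$, order $X$ and give each element its marginal gain in this order as a share. Delete elements in increasing order of share per cost until the cost is at most $(1-\delta)B$. If anything is deleted, then $c(X)>(1-\delta)B$ and the deleted cost is at most $2\delta B$. So the deleted shares sum to at most $3\delta$. By submodularity, $f(G)\ge1-3\delta\ge\sigma$. Build $P^0$ from $G$ as before.

Perform one run, with level $\sigma$ in the first $sT$ steps. In all later steps, let every $y_i^\ell$ be the incidence vector of $X$. By~\eqref{eq:rec}, $F(x_i)\ge\sigma(1-e^{-s})-4\delta$ after the first phase. The second phase raises every coordinate in $X$ by $t=(1-\delta)(1-s)$. If $X_t$ contains each element of $X$ independently with probability $t$, then submodularity gives $\E f(A\cup X_t)\ge(1-t)f(A)+tf(A\cup X)$ for every set $A$~\cite{FMV}. With the coupling used for~\eqref{eq:rec}, the final point satisfies
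\[
1-F(x_i)\le(s+\delta)(1-\sigma+\sigma e^{-s}+4\delta)\le\Gamma_\sigma(s)+5\delta .
\]
The quantity $1-\sigma-\Gamma_\sigma(s)=(1-\sigma)(1-s)-\sigma se^{-s}$ decreases in $\sigma$. It is therefore at least $1-\rho-\Gamma_\rho(s)\ge7\delta$. Hence $F(x_i)\ge\sigma+2\delta$, which is the conclusion of~\eqref{eq:qual}. As $\bar H$ is concave and nonnegative, \eqref{eq:frac} holds with $sH^*(\sigma)$ in place of $\Phi$. The rest of the proof of Theorem~\ref{thm:alg} is unchanged and gives ratio $(1-5\delta)s\ge\bar r(\rho)-\eps$.

\emph{Lower bound.} Let $f_1$ be the function of case (a) or (b) with $L=1$, $q_1=h_1=1$ and accuracy $\eps'$, built from Lemma~\ref{lem:hidden} with $\alpha=1$. Add a set $X$ of $k$ new elements of cost $1$, and define
\[
f(S)=1-\Bigl(1-\frac{|S\cap X|}{k}\Bigr)\bigl(1-\rho f_1(S\setminus X)\bigr).
\]
All marginal gains are nonnegative and nonincreasing in $S$. Moreover $f(X)=1=\OPT$ and $H^*(\rho)\ge\Lambda$.

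Let $S$ be feasible, let $z=c(S\setminus X)/k$, and suppose that $S\setminus X$ has no lucky projection. Since $|S\cap X|\le(1-z)k$, Lemma~\ref{lem:red}(iii) gives $1-f(S)\ge\Gamma_\rho(z)-\eps'$. So $f(S)\ge\rho$ forces $z\le\bar r(\rho)+\eps'/(1-\rho)$. The elements of $X$ contribute at most $k\le\eps'\Lambda$ to the entropy. By Lemma~\ref{lem:red}(ii), a population of quality $\rho$ without lucky projections has entropy at most
\[
\Lambda\Bigl(\bar r(\rho)+\frac{\eps'}{1-\rho}+2\eps'\Bigr),
\]
and every population has entropy at most $3\Lambda$. For small $\eps'$, an algorithm with ratio $\bar r(\rho)+\eps$ thus finds a lucky set with constant probability. By Lemma~\ref{lem:hidden}, it makes exponentially many queries.
\end{proof}

\section{Conclusions}

We have determined the worst-case approximability of the entropy problem of~\cite{NBN} for uniform constraints and for knapsack constraints with small costs. At thresholds below $1-e^{-\alpha}$, it is optimal to follow a schedule of rising quality levels. A single expensive element can rule out every positive ratio.

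The lower bound for uniform constraints needs a large population, so we do not determine the best ratio for a small fixed $\mu$ in that case. We also do not determine how the ratio depends on the largest cost between the two extremes studied here. Finally, the constants in SDG are large and we have not evaluated it experimentally. It would be useful to know whether a simple evolutionary algorithm can follow such schedules.

\end{document}
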